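\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Ar}{Ar}
\DeclareMathOperator{\dv}{div}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Singular values in two dimensions]{Singular values of nonreversible Markov processes in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

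\begin{document}

\begin{abstract}
The singular values of a Markov generator tell us how many observables have converged empirical averages at a given time. We determine how large an irreversible drift can make them in two dimensions. On every compact oriented surface, and for every smooth positive target density, the largest $k$-th singular value attainable with a drift of strength $\alpha$ is of order $k+(k\alpha)^{2/3}$, uniformly in $k$ and $\alpha$. The upper bound uses only the $L^2$-norm of the drift. It extends the eigenvalue inequalities of Hersch, Yang--Yau and Korevaar to nonreversible diffusions, and it also holds for jump processes on graphs embedded in a surface. The obstruction is topological: in three dimensions the gap can grow linearly in $\alpha$.

As an application, we show that the supremum of the heat kernel of a steady, bounded, incompressible planar flow cannot decay faster than $t^{-3/2}$. At each fixed time, our bound is attained up to a constant by a shear flow.
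\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting and motivation}
Consider a Markov process $(X_t)_{t\ge0}$ on a state space $S$, with semigroup $(P_t)$, generator $L$ and invariant probability measure $\mu$. We write $\mu(f)=\int f\,d\mu$, $\langle f,h\rangle=\mu(\bar fh)$ and $\|f\|^2=\langle f,f\rangle$, and we denote the centered functions by $L^2_0(\mu)$. The \emph{local singular-value gap} of a subspace $V\subset L^2(\mu)$ is
\[
\gamma_V:=\inf_{f\in V\cap\Dom(L),\ f\ne0}\frac{\|Lf\|}{\|f\|}.
\]
Chatterjee \cite{Cha25} and Xu \cite{Xu26} showed that the global gap $\gamma:=\gamma_{L^2_0(\mu)}$ sets the time scale on which the empirical averages $\mu_tf:=\frac1t\int_0^tf(X_r)\,dr$ converge. Xu also proved that
\begin{equation}\label{xu}
\Var_\mu(\mu_tf)\le\frac{4\|f\|^2}{t\gamma_V}\qquad\text{for }V\subset L^2_0(\mu),\ f\in L(V\cap\Dom(L)),
\end{equation}
and proposed choosing an irreversible perturbation to maximize $\gamma_V$ \cite[Section 3.4]{Xu26}. That paper carries out the optimization for linear observables, linear drifts and a Gaussian target. We ask what can be achieved with arbitrary targets and arbitrary drifts of a given strength, when all but finitely many observables are to be accelerated.

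For the generators considered below, $(L^*L)^{1/2}$ has discrete spectrum
\[
0=\gamma_0<\gamma_1\le\gamma_2\le\cdots,\qquad \gamma_1=\gamma .
\]
By the min-max principle, $\gamma_k$ is the maximum of $\gamma_V$ over closed subspaces $V\subset L^2(\mu)$ of codimension at most $k$. The question is therefore how large the \emph{singular values} $\gamma_k$ can be. We answer it in two settings. In each, a number $D$ measures the reversible motion and a number $U$ measures the stationary current.

\subsubsection{Diffusions on surfaces}
Let $S$ be a compact connected oriented Riemannian surface of genus $g$, possibly with smooth boundary. Let $dx$ be its area measure, and let $\mu=\rho\,dx$ with $\rho$ smooth and positive. A smooth vector field $b$ is \emph{admissible} if it is tangent to $\partial S$ and $\dv(\rho b)=0$. For such $b$, put
\begin{equation}\label{diffusion}
Lf=\rho^{-1}\dv(\rho\nabla f)+b\cdot\nabla f,\qquad D:=\max\rho,\qquad U^2:=\int\rho^2|b|^2\,d\mu .
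\end{equation}
Neumann conditions on $\partial S$ are understood throughout. The adjoint $L^*$ has drift $-b$, and the Dirichlet form is $\En(f)=\int|\nabla f|^2d\mu$. Every smooth elliptic diffusion on a closed oriented surface has this form for a suitable metric.

\subsubsection{Jump processes on embedded graphs}
Let $S$ be finite, and let $Lf(x)=\sum_{y}q(x,y)(f(y)-f(x))$ be irreducible, with $q(x,x)=0$. Join $x$ and $y$ by an edge if $q(x,y)+q(y,x)>0$, and suppose that this graph embeds in the closed oriented surface of genus $g$. No bound on the degrees is assumed. Write
\[
Q(x,y)=\mu(x)q(x,y),\quad Q(x)=\sum_yQ(x,y)=\sum_yQ(y,x),\quad J(x)=\sum_y|Q(x,y)-Q(y,x)| .
\]
With $q_{\max}$ the largest total jump rate and $\mu_{\max}=\max_x\mu(x)$, put
\begin{equation}\label{jump}
D:=q_{\max}\,\mu_{\max},\qquad U^2:=\sum_xQ(x)J(x)^2 .
\end{equation}
The Dirichlet form is $\En(f)=\frac12\sum_{x,y}Q(x,y)|f(y)-f(x)|^2$. Discrete-time chains are included by taking $L=P-I$.

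\medskip
The following continuous version of \cite[Theorem 2.5]{Cha25} shows what a well-chosen constant drift achieves.

\begin{example}[Irrational drift on the torus]\label{torus}
Let $\T=\R/\Z$, and let $L=\Delta+\alpha(1,\sqrt2)\cdot\nabla$ on $\T^2$. The singular values are
\[
\big|\,4\pi^2|p|^2-2\pi i\alpha(p_1+\sqrt2p_2)\big|,\qquad p\in\Z^2 .
\]
If this number is at most $\lambda$, then $|p|\le\sqrt\lambda$ and $|p_1+\sqrt2p_2|\le\lambda/\alpha$. Since $|p_1+\sqrt2p_2|\ge1/(2|p|)$ for $p\neq0$, the values $p_1+\sqrt2p_2$ with $|p|\le\sqrt\lambda$ are $1/(4\sqrt\lambda)$-separated. At most $C\min(\lambda,\lambda^{3/2}/\alpha)$ nonzero $p$ therefore qualify, and
\[
\gamma_k\gtrsim k+(k\alpha)^{2/3}.
\]
\end{example}

For a general drift bounded by $\alpha$, testing on $k+1$ disjoint bumps gives only $\gamma_k\lesssim k+\alpha\sqrt k$. This leaves room for a large improvement over Example \ref{torus} by drifts with fine structure. In three dimensions the linear growth in $\alpha$ does occur (Proposition \ref{three}). Our main result is that in two dimensions no drift improves on the example by more than a constant.

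\subsection{Main results}
Unless stated otherwise, $c$ and $C$ are positive universal constants.

\begin{theorem}\label{main}
For every diffusion \eqref{diffusion} and every jump process as in \eqref{jump}, and for every $k\ge1$ (with $k<|S|$ if $S$ is finite),
\[
\gamma_k\le C\Big((g+k)D+\big((g+k)U\big)^{2/3}\Big).
\]
\end{theorem}

No derivative of the drift appears in this bound. For a doubly stochastic matrix $P$ on $n$ states, we have $D\le1/n$, $U\le2/n$ and $\gamma_k\le2$. The singular values of $I-P$ thus satisfy
\begin{equation}\label{doubly}
\gamma_k\le C\Big(\frac{g+k}{n}\Big)^{2/3}.
\end{equation}

The bound is attained on every surface and for every target. This solves the optimization problem up to constants.

\begin{theorem}\label{optimal}
Fix a surface $S$ and a density $\rho$ as above. For all $k\ge1$, $\alpha\ge0$ and $p\in[2,\infty]$,
\[
\sup\big\{\gamma_k:\ b\text{ admissible},\ \|b\|_{L^p(\mu)}\le\alpha\big\}\asymp k+(k\alpha)^{2/3},
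\]
with constants depending only on $S$ and $\rho$.
\end{theorem}

For empirical averages, Theorem \ref{main} gives a counterpart to \eqref{xu}.

\begin{corollary}[Many observables converge slowly]\label{slow}
In either setting, let $t>0$, with $t\ge1/q_{\max}$ for a jump process. There is a subspace $H\subset L^2_0(\mu)$ with
\[
\dim H+g+1\ge\frac{c}{Dt+Ut^{3/2}}
\]
such that $\Var_\mu(\mu_tf)\ge\frac12\|f\|^2$ and $\|P_tf\|\ge\frac12\|f\|$ for all $f\in H$.
\end{corollary}

Because the dependence on $k$ is sharp, the estimate survives the passage to infinite volume.

\begin{corollary}[Fastest dilution by a planar flow]\label{heat}
For a smooth bounded divergence-free field $b$ on $\R^2$, let $p^b_t$ be the heat kernel of $\Delta+b\cdot\nabla$. For all $t>0$ and $\alpha\ge0$,
\[
\frac{c}{t+\alpha t^{3/2}}\le\inf_{\|b\|_\infty\le\alpha}\ \sup_{x,y}\,p^b_t(x,y)\le\frac{C}{t+\alpha t^{3/2}} .
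\]
\end{corollary}

\subsubsection{Outline}
The proof of Theorem \ref{main} has two parts. In section \ref{sec:target} we construct a set with $O(k)$ components that a stationary trajectory is unlikely to hit by time $1/\gamma_k$, but hits with probability bounded below by time $C/\gamma_k$. In section \ref{sec:area} we use this set to build about $g+k$ complex-valued divergence-free flows. Their stream functions map its boundary to curves of total signed area at least $c\gamma_k^2$. That area is also the integral of a Jacobian. The leading part of each flow is a scalar multiple of the stationary current, and so has Jacobian zero. What remains is of order at most $(g+k)(U\sqrt{\gamma_k}+D\gamma_k)$, which gives the theorem.

Section \ref{sec:sharp} proves Theorem \ref{optimal} and treats dimension three. Section \ref{sec:app} proves the corollaries. We do not optimize constants, and we do not treat nonorientable surfaces.

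\subsection{Related literature}
The closest earlier result is due to Chatterjee \cite[Theorems 2.4 and 2.5]{Cha25}. He proves that a translation-invariant nearest-neighbor walk on $(\Z/N\Z)^d$ has gap $O(N^{-2d/(d+1)})$, and that this order is attained when $d=2$. His proof uses Fourier analysis and Diophantine approximation. Inequality \eqref{doubly} removes translation invariance for $d=2$ and covers every singular value. The singular-value gap is related to the relaxation of the semigroup in \cite{EL26}.

Acceleration of diffusions by irreversible drifts is studied in \cite{HHS05}, and optimal linear drifts are found in \cite{LNP13}. For a fixed flow multiplied by a large constant, \cite{CKRZ08} characterizes when the relaxation time tends to zero, and Sznitman and Widmayer \cite{SW26} characterize when $\gamma\to\infty$. Zlato\v s \cite{Zla10} treats the analogous question for the heat kernel of periodic planar flows. These criteria are qualitative.

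For a fixed Hamiltonian in $C^1\cap W^{2,p}$, $p\ge2$, and diffusivity $\kappa\to0$, Bru\`e, Coti Zelati and Marconi \cite{BCM22} bound the enhanced dissipation rate of data with zero streamline averages by $C\kappa^{1/3}$. Their constant depends on the Hamiltonian. After rescaling, Theorem \ref{main} bounds the gap of $\kappa\Delta+v\cdot\nabla$ on a given surface by a constant times $\kappa+\kappa^{1/3}\|v\|^{2/3}$, even when $v$ depends on $\kappa$. The classes of data differ, so neither result contains the other.

When $U=0$, Theorem \ref{main} recovers known inequalities up to constants. On surfaces these are due to Hersch \cite{Her70} and Yang and Yau \cite{YY80} for $k=1$, to Korevaar \cite{Kor93} for general $k$, and to Hassannezhad \cite{Has11} with the additive factor $g+k$. For graphs, see \cite{ST07,KLPT11,ACS18}. Those proofs construct test functions of small Dirichlet energy, which does not control $\|Lf\|$ in the presence of a strong drift.

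Several of our tools have precedents. Lemma \ref{potential} is classical potential theory. Relaxation times are linked to stationary hitting times in \cite{Her23}, and families of small capacitors are used for higher eigenvalues in \cite{GNY04}. Trigonometric boundary data in a mass parametrization go back to \cite{HPS75}. The fact that a Jacobian integrates to a boundary term underlies the translation method for composites \cite{Mil02}, and complex flows on planar graphs are drawn as polygons in \cite{KS04}.

\section{Singular values and hitting times}\label{sec:target}

This section covers both settings. Fix $k$, and put
\[
\eps:=10^{-7},\qquad s:=\gamma_k/2,\qquad\lambda:=\eps s .
\]
For a jump process we may and do assume that
\begin{equation}\label{large}
\lambda\ge C_0(g+k)D
\end{equation}
for a large universal constant $C_0$, since otherwise Theorem \ref{main} already holds.

A \emph{piece} is a nonempty connected set of vertices in the jump setting, and a smoothly embedded closed disc in the interior of $S$ in the diffusion setting. A \emph{target} is a finite disjoint union of pieces. For a closed set $A$ and a rate $r>0$, let
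\[
\tau_A:=\inf\{t\ge0:X_t\in A\},\qquad w^A_r(x):=\E_xe^{-r\tau_A},\qquad c_r(A):=\mu(w_r^A).
\]
Define $\check w^A_r$ in the same way for the reversed process, whose generator is $L^*$. The number $c_r(A)$ is the probability that a stationary trajectory, run for an independent exponential time of rate $r$, meets $A$. Hence $c_r(A)=\mu(\check w_r^A)\ge\mu(A)$. Also, $c_r(A)$ is monotone and subadditive in $A$, and nonincreasing in $r$.

\begin{proposition}\label{target}
There is a target $A$ with $m\le2k/\eps$ pieces such that
\[
c_\lambda(A)\ge\tfrac1{64},\qquad c_s(A)\le262\,\eps .
\]
\end{proposition}

\subsection{Potential theory}
Let $R_r:=r(r-L)^{-1}$, the transition operator at an exponential time of rate $r$. A function $v\ge0$ is \emph{$r$-excessive} if $e^{-rt}P_tv\le v$ for all $t$. Examples are $w_r^A$, and $R_rK$ for $K\ge0$.

If $A$ is a target, then $w^A_r$ is continuous, equals $1$ on $A$, and solves $Lw=rw$ off $A$. For diffusions it is smooth up to $\partial A$ from outside. In that setting we write $\mathbf n$ for the unit normal pointing out of $A$, and $dl$ for arc length. The identity
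\begin{equation}\label{wronskian}
\dv\big(\rho(fvb+f\nabla v-v\nabla f)\big)=\rho\,(fLv-vL^*f)
\end{equation}
gives Green's formula: if $f$ vanishes on $\partial A$, then
\begin{equation}\label{green}
\int_{S\setminus A}(fLv-vL^*f)\,d\mu=\int_{\partial A}v\,\rho\,\dn f\,dl .
\end{equation}

\begin{lemma}\label{potential}
Let $A$ and $B$ be disjoint targets.
\begin{enumerate}
\item[(i)] If $v$ is continuous and $\lambda$-excessive for the process or its reversal, then $c_\lambda(\{v\ge a\})\le\mu(v)/a$ for $a>0$.
\item[(ii)] If $K\ge0$ is Lipschitz, then $\mu(Kw^B_\lambda)\le c_\lambda(B)\max_BR_\lambda^*K$.
\item[(iii)] $\mu\big(\check w_s^B(1-w_\lambda^B)\big)\le\eps\,c_\lambda(B)$.
\item[(iv)] If $w^A_\lambda\le\frac14$ and $\check w^A_\lambda\le\frac14$ on $B$, then $c_\lambda(A\cup B)\ge c_\lambda(A)+\frac12c_\lambda(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Stop the supermartingale $e^{-\lambda t}v(X_t)$ on entering $\{v\ge a\}$, and integrate the starting point against $\mu$.

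(ii) Write $w=w^B_\lambda$. There is a positive measure $\nu$ on $B$ with
\[
\mu\big(w\,(\lambda-L^*)v\big)=\int v\,d\nu\qquad\text{for }v\in\Dom(L^*).
\]
For a jump process, $\nu$ has density $(\lambda-L)w$ with respect to $\mu$. This vanishes off $B$, and it is positive on $B$, where $w$ is maximal. For a diffusion, integration by parts gives $\nu=\lambda\mu|_B+\rho|\dn w|\,dl$. Taking $v=R^*_\lambda K$ gives $\lambda\mu(Kw)\le\nu(B)\max_BR_\lambda^*K$. Taking $v=1$ gives $\nu(B)=\lambda c_\lambda(B)$.

(iii) Both $1-\check w^B_s$ and $1-w^B_\lambda$ vanish on $B$, so $L$ can be moved from one to the other on $S\setminus B$ without a boundary term. This gives
\[
s\,\mu\big(\check w^B_s(1-w^B_\lambda)\big)=\lambda\,\mu\big(w^B_\lambda(1-\check w^B_s)\big)\le\lambda c_\lambda(B).
\]

(iv) Run a stationary trajectory for an exponential time of rate $\lambda$. By the strong Markov property, it visits $B$ and later $A$ with probability at most $c_\lambda(B)/4$. By time reversal, the same bound holds for visiting $A$ and later $B$. Now use inclusion-exclusion.
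\end{proof}

\subsection{Construction of the target}
Let $\phi_0,\dots,\phi_{k-1}$ be orthonormal eigenfunctions of $L^*L$ for $\gamma_0^2,\dots,\gamma_{k-1}^2$. Let $\Pi$ be the orthogonal projection onto their span.

\begin{lemma}[Poincar\'e inequality modulo slow modes]\label{poincare}
For every $F\in L^2(\mu)$,
\[
\|F\|^2\le2\Re\langle F,F-R_sF\rangle+2\|\Pi F\|\,\|\Pi R_sF\| .
\]
\end{lemma}

\begin{proof}
Let $f=R_sF$, so that $F=f-Lf/s$. Since $\Re\langle f,Lf\rangle\le0$, we have $\|Lf\|\le s\|F\|$. Therefore $\|(I-\Pi)f\|\le\|Lf\|/\gamma_k\le\|F\|/2$. Insert this in
\[
\|F\|^2=\Re\langle F,F-f\rangle+\Re\langle\Pi F,\Pi f\rangle+\Re\langle F,(I-\Pi)f\rangle .\qedhere
\]
\end{proof}

The next lemma says that a rarely visited set cannot cut the state space into many small parts.

\begin{lemma}\label{component}
If $Z$ is closed and $c_\lambda(Z)\le\frac14$, then there is a piece $B\subset S\setminus Z$ with $\eps/(2k)\le c_\lambda(B)\le\eps/k$.
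\end{lemma}

\begin{proof}
Let $O_j$ be the components of $S\setminus Z$, and let $O$ be one of largest measure. A trajectory that leaves its component must meet $Z$. Hence
\[
\sum_j\langle\one_{O_j},\one_{O_j}-R_s\one_{O_j}\rangle\le c_s(Z)-\mu(Z)\le\tfrac14-\mu(Z).
\]
The operators $\Pi$ and $\Pi R_s$ have squared Hilbert--Schmidt norm at most $k$, and the $\one_{O_j}$ are orthogonal. By Cauchy--Schwarz,
\[
\sum_j\|\Pi\one_{O_j}\|\,\|\Pi R_s\one_{O_j}\|\le k\mu(O).
\]
Summing Lemma \ref{poincare} over these indicators gives $1-\mu(Z)\le\frac12-2\mu(Z)+2k\mu(O)$. Thus $\mu(O)\ge1/(4k)$.

For a jump process, $\lambda\le\gamma_k/2\le q_{\max}$, so $\mu_{\max}\le D/\lambda$. Counting jumps into $x$ and using \eqref{large}, we get
\[
c_\lambda(\{x\})\le\mu(x)+Q(x)/\lambda\le2D/\lambda\le\eps/(2k).
\]
Grow a connected subset of $O$ one vertex at a time, and stop when $c_\lambda$ first reaches $\eps/(2k)$. This must happen, because $c_\lambda(O)\ge\mu(O)$.

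For a diffusion, the connected open set $O$ contains a piece $B_1$ of measure at least $1/(8k)$. To obtain it, fill most of $O$ with finitely many disjoint discs and join them by thin bands along a tree. Let $B_a$, $0<a\le1$, be the concentric subdiscs of $B_1$. The function $a\mapsto c_\lambda(B_a)$ is continuous, since paths are continuous and a path that hits $\partial B_a$ immediately enters the interior of $B_a$. It tends to zero with $a$, since points are polar. Choose $a$ with $c_\lambda(B_a)=\eps/k$.
\end{proof}

We will place the pieces away from the region where the slow modes concentrate. Put
\[
K:=\Big(\frac1k\sum_{j<k}|\phi_j|^2\Big)^{1/2}.
\]
Then $\mu(K)\le1$, and Minkowski's inequality gives
\begin{equation}\label{weight}
\|\Pi F\|\le\sqrt k\,\mu(K|F|).
\end{equation}

\begin{lemma}\label{expand}
If a piece $B$ satisfies $c_\lambda(B)\le\eps/k$ and $R_\lambda^*K\le8$ on $B$, then $c_s(B)\le262\,\eps\,c_\lambda(B)$.
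\end{lemma}

\begin{proof}
Write $w=w^B_\lambda$ and $a=c_\lambda(B)$. Since $w$ is $\lambda$-excessive,
\[
R_sw\le\frac{s}{s-\lambda}\,w\le(1+2\eps)w .
\]
We have $0\le w\le1$, and $w-R_sw$ has mean zero. Therefore
\[
\langle w,w-R_sw\rangle\le\mu\big((w-R_sw)_+\big)=\mu\big((R_sw-w)_+\big)\le2\eps a .
\]
By \eqref{weight} and Lemma \ref{potential}(ii), $\|\Pi w\|\le8\sqrt k\,a$ and $\|\Pi R_sw\|\le16\sqrt k\,a$. Lemma \ref{poincare} now gives
\[
\|w\|^2\le4\eps a+256ka^2\le260\,\eps a .
\]
Finally, Lemma \ref{potential}(iii) and $\|\check w_s^B\|^2\le c_s(B)$ give
\[
c_s(B)\le\eps a+\langle\check w^B_s,w\rangle\le\eps a+\tfrac12c_s(B)+\tfrac12\|w\|^2 ,
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{target}]
Start with $A=\emptyset$. As long as $c_\lambda(A)<1/64$, let
\[
Z=\{R_\lambda^*K\ge8\}\cup\{w^A_\lambda\ge\tfrac14\}\cup\{\check w^A_\lambda\ge\tfrac14\}\supset A .
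\]
Lemma \ref{potential}(i) gives $c_\lambda(Z)\le\frac18+\frac1{16}+\frac1{16}=\frac14$. Add to $A$ the piece $B$ provided by Lemma \ref{component}. By Lemma \ref{potential}(iv), this increases $c_\lambda(A)$ by at least $c_\lambda(B)/2\ge\eps/(4k)$.

The procedure thus stops, with pieces $B_1,\dots,B_m$ and $\frac1{64}\le c_\lambda(A)\le\frac1{64}+\eps$. Moreover $\sum_jc_\lambda(B_j)\le2c_\lambda(A)\le1$, so $m\le2k/\eps$. Lemma \ref{expand} applies to each $B_j$, and subadditivity gives $c_s(A)\le262\,\eps$.
\end{proof}

\section{Signed area bounds the singular values}\label{sec:area}

\subsection{Estimates common to both settings}
Take $A$ and $m$ from Proposition \ref{target}, and define
\[
\Omega:=S\setminus A,\qquad\chi:=1-\check w^A_\lambda,\qquad\sigma:=\lambda\check w_\lambda^A\one_\Omega,\qquad M:=\mu(\sigma),\qquad N:=4(2g+4m+k).
\]
Since $\mu(A)\le c_s(A)\le1/128$, we have
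\begin{equation}\label{mass}
M=\lambda\big(c_\lambda(A)-\mu(A)\big)\ge\lambda/128,\qquad\sigma\le128M .
\end{equation}
Also $N\le C(g+k)$. Theorem \ref{main} will therefore follow from
\begin{equation}\label{goal}
\frac{M^2}{32\pi}\le9NU\sqrt M+18NDM .
\end{equation}

Let $Gf$ be the solution of $-L^*(Gf)=\sigma f$ on $\Omega$ that vanishes on $A$. The operator $G$ has a nonnegative kernel, and $G1=\chi$. Cauchy--Schwarz and integration by parts give
\begin{equation}\label{G}
|Gf|^2\le\chi\,G(|f|^2),\qquad\En(Gf)=\Re\langle Gf,\sigma f\rangle .
\end{equation}
Operators act on vector-valued functions componentwise, and $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{harmonic}
Let $Y$ be a complex vector with $|Y|^2\le N$, depending only on the point or edge through which the process first enters $A$. Let $u(x)=\E_xY$ on $\Omega$ and $u=0$ on $A$, and let $h=Gu$. If $\Pi u=0$, then
\[
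|u|^2\le N,\qquad|h|^2\le N,\qquad\En(\chi)\le M,\qquad\En(h)\le NM,\qquad\mu(\sigma|u|^2)\le\frac{NM}{60}.
\]
\end{lemma}

\begin{proof}
The first bound is clear, and the next three follow from \eqref{G} and $0\le\chi\le1$. Let $\zeta$ be an independent exponential time of rate $s$. For $x\in\Omega$, the Markov property gives $\E_x[Y;\zeta<\tau_A]=\E_x[u(X_\zeta);\zeta<\tau_A]$. Hence $|u-R_su|\le2\sqrt N\,w^A_s$ on $\Omega$. Summing Lemma \ref{poincare} over the components of $u$, we get
\[
\|u\|^2\le4Nc_s(A)\le1048\,\eps N .
\]
The last bound follows from \eqref{mass}, since $128\cdot1048\,\eps<1/60$.
\end{proof}

If $z\in L^2(\T)$ is complex-valued with mean zero, then $Z(\theta)=\int_0^\theta z$ is a closed curve in $\mathbb C$. Its signed area is
\[
\Ar(z):=\frac12\Im\int_0^1\bar Z\,z\,d\theta=\sum_{j\ne0}\frac{|\hat z(j)|^2}{4\pi j}.
\]
Let $\mathcal T_N$ be the span of $e^{2\pi ij\theta}$, $1\le j\le N$. By Bessel's inequality, every orthonormal family $(\varphi_i)$ in $\mathcal T_N$ satisfies
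\begin{equation}\label{bessel}
\sum_i|\varphi_i(\theta)|^2\le N\qquad\text{for all }\theta .
\end{equation}

\begin{lemma}\label{area}
Let $\varphi_1,\dots,\varphi_{N/2}\in\mathcal T_N$ be orthonormal. Suppose that $\hat z_i(j)=0$ for $-N/4\le j\le0$, and that $\sum_i\|z_i-\varphi_i\|^2_{L^2(\T)}\le N/40$. Then $\sum_i\Ar(z_i)\ge1/(32\pi)$.
\end{lemma}

\begin{proof}
Let $d_i=\|z_i-\varphi_i\|_{L^2(\T)}$. The projection of $z_i$ onto $\mathcal T_N$ has squared norm at least $\frac12-d_i^2$. Its projection onto the negative frequencies has squared norm at most $d_i^2$ and involves only $j<-N/4$. Thus
\[
4\pi\Ar(z_i)\ge\frac1N\Big(\frac12-d_i^2\Big)-\frac4Nd_i^2 .
\]
Summing over $i$ gives $4\pi\sum_i\Ar(z_i)\ge\frac14-\frac18$.
\end{proof}

\subsection{Proof of Theorem \ref{main} for diffusions}

\subsubsection{Divergence-free flows}
By Hopf's lemma, $\dn\chi>0$ on $\partial A$. By \eqref{green} with $v=1$,
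\begin{equation}\label{outflow}
\int_{\partial A}\rho\,\dn(Gf)\,dl=\mu(\sigma f).
\end{equation}
In particular, the measure $\rho\,\dn\chi\,dl$ has total mass $M$. Orient the $m$ circles of $\partial A$ as boundary components of $\Omega$. Parametrize them by consecutive subintervals of $[0,1]$ in such a way that
\[
\rho\,\dn\chi\,dl=M\,d\theta .
\]
Consider $\varphi\in\mathcal T_N$ satisfying the following condition.
\begin{enumerate}
\item[(a)] $\varphi$, $\varphi'$ and $\varphi''$ vanish at the $m$ endpoints in $\T$ of these subintervals.
\end{enumerate}
Then $\varphi$ defines a $C^{2,1}$ function on $\partial A$. Let $u(x)=\E_x\varphi(X_{\tau_A})$ on $\Omega$, extended by zero to $A$, and let $h=Gu$. We have $Lu=0$ in $\Omega$, and the restrictions of $u$ and $h$ to $\Omega$ are $C^2$ up to the boundary. Define
\[
F:=\chi u-h,\qquad\xi:=\chi\nabla u-u\nabla\chi+\nabla h,\qquad W:=\rho\,(Fb+\xi).
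\]
Apply \eqref{wronskian} to the pairs $(\chi,u)$ and $(h,1)$, and subtract. This gives
\[
\dv W=\rho(\sigma u-\sigma u)=0\qquad\text{in }\Omega .
\]
The field $W$ is tangent to $\partial S$. On $\partial A$, where $\chi=h=0$,
\begin{equation}\label{flux}
-W\cdot\mathbf n\,dl=Mz\,d\theta,\qquad z:=\varphi-\frac{\dn h}{\dn\chi}.
\end{equation}

\subsubsection{Choice of boundary data}
The objects $u$, $h$, $W$ and $z$ depend linearly on $\varphi$. Fix $2g$ loops in $\Omega$ which, together with the boundary circles, generate its first homology. We impose three more conditions.
\begin{enumerate}
\item[(b)] The flux of $W$ through each of these loops, and through each circle of $\partial A$, is zero.
\item[(c)] $\Pi u=0$.
\item[(d)] $\hat z(j)=0$ for $-N/4\le j\le-1$.
\end{enumerate}
Conditions (a)--(d) amount to at most $3m+(2g+m)+k+N/4=N/2$ linear equations. Choose orthonormal solutions $\varphi_1,\dots,\varphi_{N/2}$. From now on $\varphi,u,h,F,\xi$ denote the vectors with components $\varphi_i,u_i,h_i,F_i,\xi_i$. Lemma \ref{harmonic} applies, by (c) and \eqref{bessel}.

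Divide the first inequality in \eqref{G} by $\chi^2$ and approach $\partial A$. Together with \eqref{outflow}, this gives
\[
\sum_i\|z_i-\varphi_i\|_{L^2(\T)}^2\le\frac1M\int_{\partial A}\rho\,\dn G(|u|^2)\,dl=\frac{\mu(\sigma|u|^2)}{M}\le\frac N{60}.
\]
Each $z_i$ has mean zero by (b). Lemma \ref{area} therefore yields
\begin{equation}\label{lower}
\sum_i\Ar(z_i)\ge\frac1{32\pi}.
\end{equation}

\subsubsection{The Jacobian}
By (b), each $W_i$ has a single-valued stream function $\Phi_i:\overline\Omega\to\mathbb C$, whose gradient is $W_i$ rotated by a right angle. This function is constant on each component of $\partial S$. By \eqref{flux}, it maps the circles of $\partial A$ to closed curves with velocity $\pm Mz_i$. Signed area is unchanged by translating a closed curve, so the areas of these curves add up to $M^2\Ar(z_i)$. Stokes' theorem gives
\[
M^2\Ar(z_i)=\frac12\Im\int_{\partial\Omega}\overline{\Phi_i}\,d\Phi_i=\int_\Omega\Im\big(\overline{W_i^1}\,W_i^2\big)\,dx,
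\]
where the superscripts denote coordinates in an oriented orthonormal frame.

Substitute $W_i=\rho(F_ib+\xi_i)$. The term quadratic in the drift is $\rho^2|F_i|^2b^1b^2$. It is real, so it drops out. Summing the other terms over $i$, we obtain
\begin{equation}\label{upper}
M^2\sum_i\Ar(z_i)\le\int_\Omega\rho\,\big(|F|\,|b|\,|\xi|+|\xi|^2\big)\,d\mu .
\end{equation}

It remains to bound $\xi$. Since $L|u|^2=2|\nabla u|^2$, formula \eqref{green} with $f=\chi$ and $v=|u|^2$ gives
\[
2\int_\Omega\chi|\nabla u|^2d\mu=M\int_0^1|\varphi|^2d\theta-\mu(\sigma|u|^2)\le NM .
\]
By Lemma \ref{harmonic}, it follows that $\int_\Omega|\xi|^2d\mu\le9NM$. We also have $|F|\le2\sqrt N$. By Cauchy--Schwarz, the right side of \eqref{upper} is at most $6NU\sqrt M+9NDM$. With \eqref{lower}, this proves \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{main} for jump processes}

\subsubsection{Divergence-free flows}
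Contract each piece of $A$ to a vertex. Join these vertices by $m-1$ new edges, each on its own handle, contract the new edges, and delete all loops. The result is a connected multigraph $\Gamma$ on $\Omega\cup\{o\}$, whose edges are the original edges not contained in $A$. Fix a cellular embedding of $\Gamma$ in a closed oriented surface of genus at most $g+m$.

Write the edges at $o$ as $e=(x,y)$ with $x\in\Omega$ and $y\in A$. Summing the equation for $Gf$ over $\Omega$ gives
\begin{equation}\label{outflow2}
\sum_{e=(x,y)}Gf(x)\,Q(x,y)=\mu(\sigma f).
\end{equation}
We may thus partition $\T$ into arcs $I_e$ of lengths $\chi(x)Q(x,y)/M$, following the counterclockwise order of the edges around $o$.

For $\varphi\in\mathcal T_N$, let $\varphi_e$ be its mean on $I_e$, or $0$ if $Q(x,y)=0$. For $x\in\Omega$, let $u(x)$ be the expectation of $\varphi_e$ at the edge through which the process started at $x$ first enters $A$. Put $u=0$ on $A$ and $h=Gu$. For $x\in\Omega$ and a neighbor $y$, let $u(x,y)=u(y)$ if $y\in\Omega$, and $u(x,y)=\varphi_{(x,y)}$ if $y\in A$. Then
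\begin{equation}\label{mean}
\sum_yQ(x,y)\big(u(x,y)-u(x)\big)=0 .
\end{equation}
For $x\in\Omega$, set
\[
W(x,y):=Q(x,y)\big[\chi(x)u(x,y)-h(x)\big]-Q(y,x)\big[\chi(y)u(x)-h(y)\big].
\]
This is antisymmetric when both $x$ and $y$ lie in $\Omega$, and we extend it antisymmetrically to the edges leaving $o$. By \eqref{mean},
\[
\sum_yW(x,y)=\mu(x)\big[-u(x)L^*\chi(x)+L^*h(x)\big]=0\qquad(x\in\Omega).
\]
So $W$ is divergence-free on $\Omega$, and hence also at $o$.

For $e=(x,y)$ at $o$, we have $W(x,y)=M\int_{I_e}z\,d\theta$, where $z$ is the step function equal to $\varphi_e-h(x)/\chi(x)$ on $I_e$. In particular, $z$ has mean zero.

\subsubsection{Choice of boundary data}
Require that the cycle $W$ be zero in the homology of the surface. This takes at most $2(g+m)$ linear equations. Impose also (c) and (d) above. There are at most $N/2$ equations in all, so we again choose orthonormal solutions $\varphi_1,\dots,\varphi_{N/2}$ and use vector notation.

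Each arc has length at most $D/M\le128D/\lambda$, and $\|\varphi_i'\|_{L^2(\T)}\le2\pi N$. By \eqref{large} and the Poincar\'e inequality on each arc, $\varphi_i$ is within $1/10$ in $L^2(\T)$ of its projection onto the step functions. Pythagoras' theorem, \eqref{G}, \eqref{outflow2} and Lemma \ref{harmonic} give
\[
\sum_i\|z_i-\varphi_i\|_{L^2(\T)}^2\le\frac N{200}+\frac{\mu(\sigma|u|^2)}M\le\frac N{40}.
\]
Thus \eqref{lower} holds here too.

\subsubsection{The polygons}
Since $W_i$ is zero in homology, there is a complex function $\Phi_i$ on the faces such that $W_i(e)=\Phi_i(e^+)-\Phi_i(e^-)$. Here $e^+$ and $e^-$ are the faces to the left and right of the directed edge $e$. The values of $\Phi_i$ around a vertex $x$ form a closed polygon, whose sides are the flows out of $x$ in counterclockwise order. Its signed area is
\[
a_i(x)=\frac12\sum_{e\text{ out of }x}\Im\big(\overline{\Phi_i(e^-)}\,\Phi_i(e^+)\big).
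\]
Each edge contributes opposite amounts at its two ends. Therefore
\begin{equation}\label{stokes2}
M^2\Ar(z_i)=a_i(o)=-\sum_{x\in\Omega}a_i(x).
\end{equation}

Put $F=\chi u-h$. For $x\in\Omega$, we have
\begin{equation}\label{split}
W(x,y)=F(x)\big(Q(x,y)-Q(y,x)\big)+Q(x,y)\,\xi(x,y)-Q(y,x)\,\xi'(x,y),
\end{equation}
where
\[
\xi(x,y)=\chi(x)\big(u(x,y)-u(x)\big),\qquad\xi'(x,y)=\big(\chi(y)-\chi(x)\big)u(x)-\big(h(y)-h(x)\big).
\]
A closed polygon with consecutive sides $v_1,\dots,v_d$ has signed area $\frac12\sum_{j<l}\Im(\bar v_jv_l)$. In the $i$-th component, the first term of \eqref{split} is a real multiple of $F_i(x)$ for every $y$. Pairs of such terms contribute nothing, so
\[
|a_i(x)|\le|F_i(x)|\,J(x)\,r_i(x)+r_i(x)^2,
\]
where $r_i(x):=\sum_y\big(Q(x,y)|\xi_i(x,y)|+Q(y,x)|\xi_i'(x,y)|\big)$. By Cauchy--Schwarz,
\[
\sum_ir_i(x)^2\le2Q(x)E(x),\qquad E(x):=\sum_y\big(Q(x,y)|\xi(x,y)|^2+Q(y,x)|\xi'(x,y)|^2\big).
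\]
Using \eqref{mean} and then $-L^*\chi=\sigma$, we find
\begin{align*}
\sum_{x\in\Omega,\,y}\chi(x)Q(x,y)|u(x,y)-u(x)|^2
&=\sum_{x\in\Omega,\,y}\chi(x)Q(x,y)\big(|u(x,y)|^2-|u(x)|^2\big)\\
&=M\sum_e|I_e|\,|\varphi_e|^2-\mu(\sigma|u|^2)\le NM .
\end{align*}
Hence $\sum_{x\in\Omega}E(x)\le NM+4N\En(\chi)+4\En(h)\le9NM$. Finally, $|F|\le2\sqrt N$ and $Q(x)\le D$, so
\[
\sum_i\sum_{x\in\Omega}|a_i(x)|\le\sum_{x\in\Omega}\Big(2\sqrt N\,J(x)\sqrt{2Q(x)E(x)}+2DE(x)\Big)\le9NU\sqrt M+18NDM .
\]
Together with \eqref{lower} and \eqref{stokes2}, this proves \eqref{goal}. \qed

\section{Sharpness of the bounds}\label{sec:sharp}

For a diffusion, a function $f\in\Dom(L)$ and a Lipschitz function $h$, integration by parts gives
\begin{equation}\label{test}
|\langle h,b\cdot\nabla f\rangle|\le\|h\|\,\|Lf\|+\sqrt{\En(h)\En(f)},\qquad\En(f)\le\|f\|\,\|Lf\| .
\end{equation}
We will use the first inequality to prove estimates of the form
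\begin{equation}\label{criterion}
\|f\|\lesssim\delta^2\|Lf\|+\delta\sqrt{\En(f)} .
\end{equation}
By the second inequality, \eqref{criterion} implies $\|Lf\|\gtrsim\delta^{-2}\|f\|$.

\subsection{An optimal drift on every surface}
The drift circulates in one closed tube of width about $\delta$, which passes within distance about $\delta$ of every point. Constants in this subsection depend on $S$ and $\rho$.

\begin{proof}[Proof of Theorem \ref{optimal}]
Since $U\le D\|b\|_{L^2(\mu)}$, the upper bound follows from Theorem \ref{main}. For the lower bound it suffices to take $p=\infty$. If $(k\alpha)^{2/3}$ is at most a constant times $k$, take $b=0$; Weyl's law then gives $\gamma_k\gtrsim k$.

For the remaining range, we prove the following. Whenever $1/\delta$ is an integer and $\delta^{-2}\ge k$, there is an admissible $b$ with
\[
\|b\|_\infty\lesssim(k\delta^3)^{-1},\qquad\gamma_k\gtrsim\delta^{-2}.
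\]
Taking $1/\delta$ to be the integer part of a small multiple of $(k\alpha)^{1/3}$ then completes the proof.

\emph{The tube.} Fix a smooth triangulation of $S$. Divide each triangle into $\delta^{-2}$ congruent faces in its affine coordinates, and choose a spanning tree of the dual graph of the faces. Barycentric subdivision produces $n\asymp\delta^{-2}$ cells, with $n\ge k$. Each cell is uniformly bi-Lipschitz to an equilateral triangle of side $\delta$.

Let $\psi$ be affine on each cell, equal to $1$ at the centers of the faces and at the midpoints of the edges crossed by the tree, and equal to $0$ at all other vertices. Then $\psi=0$ on $\partial S$. The set $\{\psi\ge\frac12\}$ is a regular neighborhood of a tree, hence a disc. Every cell has a vertex of each value, so the circle $\{\psi=\frac12\}$ crosses every cell exactly once. Number the cells $T_1,\dots,T_n$ along this circle.

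On $T_i\cap\{\frac13\le\psi\le\frac23\}$, let $y\in[0,1]$ be the affine parameter along each level segment of $\psi$, running from $T_{i-1}$ to $T_{i+1}$. Then $(\delta y,\delta\psi)$ are uniformly bi-Lipschitz coordinates on this set, with the same orientation for all $i$.

Choose a smooth function $\eta$ that vanishes near $0$ and has $\eta'=1$ on $[\frac13,\frac23]$. Put
\[
\Psi:=(k\delta^2)^{-1},\qquad b_0:=\Psi\rho^{-1}\nabla^\perp\eta(\psi).
\]
Mollifying $\eta(\psi)$ gives an admissible $b$ with $\|b\|_\infty\lesssim\Psi/\delta$ and $\|b-b_0\|\le1/k$.

\emph{The local gap.} Fix a smooth $\beta\ge0$, supported in $[\frac13,\frac23]$, with integral $1$. For $f\in\Dom(L)$, define
\[
f_i:=\iint_{T_i}f\,\beta(\psi)\,dy\,d\psi,\qquad Y^2:=\frac1n\sum_i|f_i|^2 .
\]
Each $f_i$ is an average of $f$ over $T_i$ with density $O(\delta^{-2})$. The Poincar\'e inequality on the cells gives
\begin{equation}\label{cells}
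\|f\|\lesssim Y+\delta\sqrt{\En(f)} .
\end{equation}

Split $\{1,\dots,n\}$ into $k$ intervals of length at most $2n/k$. Let $V$ be the space of functions for which the $f_i$ sum to zero over each interval. It is closed and has codimension at most $k$. For $f\in V\cap\Dom(L)$, put $a_i=f_1+\dots+f_i$. Then $a_0=a_n=0$ and $\sum_i|a_i|^2\le(2n/k)^2\sum_i|f_i|^2$. The function
\[
h:=\beta(\psi)\big((1-y)a_{i-1}+ya_i\big)\quad\text{on }T_i
\]
is Lipschitz on $S$, and
\[
\|h\|\lesssim\frac{nY}k,\qquad\sqrt{\En(h)}\lesssim\frac{nY}{k\delta},\qquad\|h\|_\infty\lesssim nY .
\]
Since $b_0$ is tangent to the level sets of $\psi$, integration by parts gives
\[
|\langle h,b_0\cdot\nabla f\rangle|=\Psi\Big|\sum_i\overline{(a_i-a_{i-1})}\,f_i\Big|=\Psi nY^2 .
\]
Replacing $b_0$ by $b$ changes the left side by $O\big(nY\sqrt{\En(f)}/k\big)$. Hence \eqref{test} yields
\[
Y\lesssim\delta^2\|Lf\|+\delta\sqrt{\En(f)} .
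\]
With \eqref{cells}, this proves \eqref{criterion} on $V$. Therefore $\gamma_k\ge\gamma_V\gtrsim\delta^{-2}$.
\end{proof}

The dependence on $k$ and $n$ in \eqref{doubly} is also sharp.

\begin{example}[Drift around a discrete cylinder]
Let $d\ge2$ and $\ell=kd^2$. The graph $(\Z/\ell\Z)\times\{1,\dots,d\}$ is planar and has $n=kd^3$ vertices. Let the first coordinate increase by one at rate $1$, and let the second jump to each neighbor at rate $1$. The generator is normal, and the eigenvalues of $-L$ are
\[
1-e^{2\pi ij/\ell}+4\sin^2\frac{\pi l}{2d},\qquad-\frac\ell2<j\le\frac\ell2,\quad0\le l<d .
\]
Such an eigenvalue has modulus at least $\max(4|j|/\ell,\,4l^2/d^2)$. At most $k$ of the moduli are below $2/d^2$, so $\gamma_k\ge2(k/n)^{2/3}$. The matrix $P=I+L/3$ is doubly stochastic.
\end{example}

\subsection{Dimension three}
On $\T^3$, any fixed test function gives $\gamma\lesssim1+\|b\|_\infty$. Here this bound is attained, because pipes in different directions can pass one another without meeting.

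\begin{proposition}\label{three}
For every $\alpha\ge0$, there is a smooth divergence-free field $b$ on $\T^3$ with $\|b\|_\infty\le\alpha$ such that $\Delta+b\cdot\nabla$ has gap $\gamma\ge c(1+\alpha)$.
\end{proposition}

\begin{proof}
For bounded $\alpha$, take $b=0$. Otherwise choose smooth real functions $\beta_1,\beta_2,\beta_3$ on $\T^3$ with disjoint supports, such that $\beta_i$ does not depend on $x_i$ and $\int\beta_i^2=1$. For an integer $1/\delta$, put
\[
\beta_i^\delta(x)=\beta_i(x/\delta),\qquad b=\delta^{-2}(\beta_1^\delta,\beta_2^\delta,\beta_3^\delta).
\]
Given a centered $f\in\Dom(L)$, solve $\Delta v=f$ and let $h=\sum_i\beta_i^\delta\,\partial_iv$. Then $\|h\|\lesssim\|f\|$ and $\sqrt{\En(h)}\lesssim\|f\|/\delta$. Since the supports are disjoint,
\[
\delta^2\,b\cdot\nabla h=\sum_i(\beta_i^\delta)^2\,\partial_i^2v .
\]
Each $(\beta_i^\delta)^2-1$ is the divergence of a field of size $O(\delta)$. Integrating by parts, we get
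\[
-\delta^2\langle h,b\cdot\nabla f\rangle=\|f\|^2+O\big(\delta\|f\|\sqrt{\En(f)}\big).
\]
Now \eqref{test} gives \eqref{criterion}, so $\gamma\gtrsim\delta^{-2}$. Choose $\delta^{-2}$ comparable to a small multiple of $\alpha$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Slowly converging observables}

\begin{proof}[Proof of Corollary \ref{slow}]
Let $k\ge1$ be the number of indices $j\ge0$ with $\gamma_j\le1/(2t)$. Let $H$ be the span of $\phi_1,\dots,\phi_{k-1}$. If $S$ is finite and $k=|S|$, then $k\ge1/\mu_{\max}\ge1/(Dt)$. Otherwise $\gamma_k>1/(2t)$, and Theorem \ref{main} gives $g+k\ge c/(Dt+Ut^{3/2})$. This proves the bound on $\dim H=k-1$.

For $f\in H$ and $r\le t$, we have $\|P_rf-f\|\le r\|Lf\|\le r\|f\|/(2t)$. In particular, $\|P_tf\|\ge\|f\|/2$. Conditioning on $X_0$ gives
\[
\Var_\mu(\mu_tf)\ge\Big\|\frac1t\int_0^tP_rf\,dr\Big\|^2\ge\frac9{16}\|f\|^2 .\qedhere
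\]
\end{proof}

Adding the constant function to $H$, we obtain a lower bound on the Hilbert--Schmidt norm:
\begin{equation}\label{HS}
4\|P_t\|_{\mathrm{HS}}^2\ge\frac{c}{Dt+Ut^{3/2}}-g .
\end{equation}
For example, consider a jump process on a planar graph, with uniform invariant measure and $q_{\max}=1$. Start two independent copies from the same uniformly chosen vertex. By \eqref{HS}, they occupy the same vertex at time $t\ge1$ with probability at least $ct^{-3/2}$.

\subsection{Heat kernels of planar flows}

\begin{proof}[Proof of the lower bound in Corollary \ref{heat}]
Fix $t$, and write $b=\nabla^\perp\psi$. We fold a large square of this flow onto a torus. For large $\ell$, choose a smooth function $\kappa:\R/2\ell\Z\to\R$ with $|\kappa'|\le1$, such that $\kappa'=1$ on $[1,\ell-1]$ and $\kappa'=-1$ on $[\ell+1,2\ell-1]$. On $(\R/2\ell\Z)^2$, consider the drift with stream function $\psi(\kappa(x_1),\kappa(x_2))$, and let $\tilde p_t$ be its heat kernel.

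This drift is bounded by $\alpha$. The torus has area $a=4\ell^2$, so $D=1/a$ and $U\le\alpha/a$. By \eqref{HS},
\begin{equation}\label{folded}
\frac4a\iint\tilde p_t(x,y)^2\,dx\,dy\ge\frac{c}{t+\alpha t^{3/2}}-\frac1a .
\end{equation}
Nash's estimate \cite{Nas58} bounds $\tilde p_t$ uniformly in $\ell$.

On each of four squares of side $\ell-2$, the folded drift is an isometric copy of $b$ or $-b$. The heat kernel of $-b$ is the transpose of $p_t^b$, so it has the same supremum. Suppose that $x$ lies in one of these squares, at distance at least $\sqrt\ell$ from its boundary. Paths from $x$ that stay in the square up to time $t$ contribute a density bounded by $\sup p_t^b$. The other paths have probability $o(1)$ as $\ell\to\infty$, uniformly in $x$, because the drift is bounded. Hence
\[
\int\tilde p_t(x,y)^2\,dy\le\sup p_t^b+o(1).
\]
The remaining points $x$ form a fraction $o(1)$ of the torus. Letting $\ell\to\infty$ in \eqref{folded} proves the bound.
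\end{proof}

The matching example is a rescaling of the hypoelliptic shear of \cite[Section 5.2]{Xu26}.

\begin{proof}[Proof of the upper bound in Corollary \ref{heat}]
If $\alpha\sqrt t\le1$, take $b=0$. Otherwise take $b=(\alpha\sin(x_2/\sqrt t),0)$. In the variables $y_1=x_1/(\alpha t)$ and $y_2=x_2/\sqrt t$,
\[
tL=\big(\partial_{y_2}^2+\sin(y_2)\,\partial_{y_1}\big)+(\alpha^2t)^{-1}\partial_{y_1}^2 .
\]
The first operator satisfies the parabolic bracket condition of \cite{Hor67}. Its time-one kernel on $(\R/2\pi\Z)^2$ is therefore smooth, hence bounded, and it dominates the corresponding kernel on $\R^2$. The second operator commutes with the first and only convolves that kernel with a Gaussian. Returning to the original variables gives $\sup p_t^b\le C/(\alpha t^{3/2})$.
\end{proof}

\begin{thebibliography}{CKRZ08}

\bibitem[ACS18]{ACS18} O. Amini and D. Cohen-Steiner, \emph{A transfer principle and applications to eigenvalue estimates for graphs}, Comment. Math. Helv. 93 (2018).

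\bibitem[BCM22]{BCM22} E. Bru\`e, M. Coti Zelati and E. Marconi, \emph{Enhanced dissipation for two-dimensional Hamiltonian flows}, arXiv:2211.14057.

\bibitem[Cha25]{Cha25} S. Chatterjee, \emph{Spectral gap of nonreversible Markov chains}, Ann. Appl. Probab. 35 (2025); arXiv:2310.10876.

\bibitem[CKRZ08]{CKRZ08} P. Constantin, A. Kiselev, L. Ryzhik and A. Zlato\v s, \emph{Diffusion and mixing in fluid flow}, Ann. of Math. 168 (2008).

\bibitem[EL26]{EL26} A. Eberle and F. L\"orler, \emph{Relaxation times of non-reversible Markov processes}, arXiv:2607.10801.

\bibitem[GNY04]{GNY04} A. Grigor'yan, Y. Netrusov and S.-T. Yau, \emph{Eigenvalues of elliptic operators and geometric applications}, Surv. Differ. Geom. IX (2004).

\bibitem[Has11]{Has11} A. Hassannezhad, \emph{Conformal upper bounds for the eigenvalues of the Laplacian and Steklov problem}, J. Funct. Anal. 261 (2011).

\bibitem[Her23]{Her23} J. Hermon, \emph{Relaxation times are stationary hitting times of large sets}, preprint (2023).

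\bibitem[Her70]{Her70} J. Hersch, \emph{Quatre propri\'et\'es isop\'erim\'etriques de membranes sph\'eriques homog\`enes}, C. R. Acad. Sci. Paris 270 (1970).

\bibitem[HPS75]{HPS75} J. Hersch, L. E. Payne and M. M. Schiffer, \emph{Some inequalities for Stekloff eigenvalues}, Arch. Rational Mech. Anal. 57 (1975).

\bibitem[H\"or67]{Hor67} L. H\"ormander, \emph{Hypoelliptic second order differential equations}, Acta Math. 119 (1967).

\bibitem[HHS05]{HHS05} C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu, \emph{Accelerating diffusions}, Ann. Appl. Probab. 15 (2005).

\bibitem[KLPT11]{KLPT11} J. A. Kelner, J. R. Lee, G. N. Price and S.-H. Teng, \emph{Metric uniformization and spectral bounds for graphs}, Geom. Funct. Anal. 21 (2011).

\bibitem[KS04]{KS04} R. Kenyon and S. Sheffield, \emph{Dimers, tilings and trees}, J. Combin. Theory Ser. B 92 (2004).

\bibitem[Kor93]{Kor93} N. Korevaar, \emph{Upper bounds for eigenvalues of conformal metrics}, J. Differential Geom. 37 (1993).

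\bibitem[LNP13]{LNP13} T. Leli\`evre, F. Nier and G. A. Pavliotis, \emph{Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion}, J. Stat. Phys. 152 (2013).

\bibitem[Mil02]{Mil02} G. W. Milton, \emph{The Theory of Composites}, Cambridge University Press, 2002.

\bibitem[Nas58]{Nas58} J. Nash, \emph{Continuity of solutions of parabolic and elliptic equations}, Amer. J. Math. 80 (1958).

\bibitem[ST07]{ST07} D. A. Spielman and S.-H. Teng, \emph{Spectral partitioning works: planar graphs and finite element meshes}, Linear Algebra Appl. 421 (2007).

\bibitem[SW26]{SW26} A.-S. Sznitman and K. Widmayer, \emph{On large drift enhancement for the relaxation time of averages}, arXiv:2610.12425.

\bibitem[Xu26]{Xu26} R. Xu, \emph{Singular-value gap of nonreversible Markov processes}, arXiv:2606.01683.

\bibitem[YY80]{YY80} P. C. Yang and S.-T. Yau, \emph{Eigenvalues of the Laplacian of compact Riemann surfaces and minimal submanifolds}, Ann. Scuola Norm. Sup. Pisa 7 (1980).

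\bibitem[Zla10]{Zla10} A. Zlato\v s, \emph{Diffusion in fluid flow: dissipation enhancement by flows in 2D}, Comm. Partial Differential Equations 35 (2010); arXiv:math/0701123.

\end{thebibliography}

\end{document}
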